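# A DIRECT PROOF OF THE GITTINS INDEX THEOREM FOR DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Karatzas's theorem that playing the leading Gittins index is optimal in the discounted allocation problem for one-dimensional diffusions. The coefficients are $C^1$ with bounded derivatives, the variances are positive, and the rewards are $C^1$ and strictly increasing with common finite limits. The proof uses a first-order equation for the index and one identity for the loss of an arbitrary policy. It needs no optimal stopping theory and no multiparameter martingales. The optimal process is shown to exist, and to be unique in law, for any finite number of projects.

*AMS subject classifications.* Primary 93E20; secondary 60G40, 60J60.

*Key words and phrases.* Dynamic allocation, Gittins index, diffusion processes, play-the-leader rule, martingale problem.

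**1. Introduction.** A controller has $d$ projects and can work on one at a time. The project chosen at time $t$ moves as a one-dimensional diffusion and pays at a rate that increases with its state, while the others stand still. The controller wants to maximize the expected discounted total of these payments.

Gittins and Jones [9] showed that the discrete-time problem is solved by assigning an index to each project and working on a project of largest index. Whittle [18] found a product formula for the value, and short proofs were given by Weber [17] and Tsitsiklis [16]. The theorem for diffusions is due to Karatzas [11]. He solves a family of stopping problems explicitly, inserts their values in Whittle's formula, and checks a variational inequality. He then obtains the optimal process as a weak limit of nondegenerate diffusions, and proves its uniqueness for $d=2$.

Later proofs use the multiparameter formulation of Mandelbaum [14]; see El Karoui and Karatzas [6], [7] and Kaspi and Mandelbaum [13]. The shortest of these known to us is that of Bank and Küchler [4], who also characterize the optimal policies. Its main tool is a representation of the rewards through the running minimum of the index (compare [3]). These works cover far more general rewards than we do. To recover the theorem of [11] from them, one needs the general theory and also a computation of the index, such as that of Bank and Baumgarten [2].

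Our purpose is to prove the theorem of [11] without any of this preparation. We start from the explicit index and use the fact that it solves a first-order linear equation. We write Whittle's formula as the integral of an explicit function $\Psi$ and differentiate it twice. The loss incurred by working on a given project then appears as a positive linear functional of $1-\Psi$, and optimality reduces to the evident inequality $\Psi\le1$. The stopping problem and the usual characterizations of the index, which are the starting point in [11], follow in a few lines from the case $d=1$. The optimal process is obtained by a pathwise argument in the manner of Peano's existence theorem.

Several ingredients are borrowed. The formula for the index and its differential equation appear in [11], and we rederive them. The product formula is Whittle's; for $d=1$ it is an expected-extremum representation of the kind studied in [1] and [3]. In Section 6, time-changing independent diffusions and comparing their running minima are ideas of [14], and (6.1) is a form of the synchronization property of [7]. An argument very close to Lemma 6.1, with local times in place of minima, is in [5]. What we contribute is the direct verification in Section 4 and the resulting self-contained proof.

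**2. The dynamic allocation problem.** Fix $\alpha>0$ and $k<K$. For $1\le j\le d$ we assume throughout that

$$
\begin{gathered}
\mu_j,\sigma_j\in C^1(\mathbb R)\text{ have bounded derivatives},\qquad \sigma_j>0,\\
h_j\in C^1(\mathbb R)\text{ is strictly increasing},\qquad h_j(-\infty)=\alpha k,\quad h_j(+\infty)=\alpha K .
\end{gathered}\tag{2.1}
$$

These conditions are implied by those of [11]. In particular, the restriction $\alpha-\mu_j'\ge\alpha_0>0$ made there is not needed. We write $L_j=\frac12\sigma_j^2(x_j)\partial_j^2+\mu_j(x_j)\partial_j$.

A *policy* $\mathscr A$ consists of a filtered probability space, a $d$-dimensional Brownian motion $\mathbf B$, and a progressively measurable process $i(t)$ with values in $\{1,\dots,d\}$. As in (2.1)\* of [11], its state process $\mathbf x(t)$ solves

$$
dx_j(t)=1_{\{i(t)=j\}}\big[\mu_j(x_j(t))\,dt+\sigma_j(x_j(t))\,dB_j(t)\big],\qquad \mathbf x(0)=\mathbf x\in\mathbb R^d. \tag{2.2}
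$$

If the controller may retire at a stopping time $\tau\le\infty$ and collect $r\in\mathbb R$, the expected reward is

$$
J(\mathbf x,r;\mathscr A,\tau)=E\Big[\int_0^\tau e^{-\alpha t}h_{i(t)}(x_{i(t)}(t))\,dt+re^{-\alpha\tau}\Big].
$$

We write $J(\mathbf x;\mathscr A)$ for the reward without retirement, that is, with $\tau=\infty$.

Besides Itô calculus, including time changes of stochastic integrals, we use the following textbook facts.

**(A)** The equation $dX_j=\mu_j(X_j)\,ds+\sigma_j(X_j)\,dw_j$, with $w_j$ a Brownian motion, has a pathwise unique strong solution. It is strong Markov and almost surely goes below its starting point immediately. There is a positive, decreasing $C^2$ solution $g_j$ of $L_jg_j=\alpha g_j$, and the hitting time $\theta_y$ of $y\le x$ satisfies $E_xe^{-\alpha\theta_y}=g_j(x)/g_j(y)$ ([10], Chapters 3 and 4; [12], Chapter 5).

**(B)** A continuous semimartingale $Z$ satisfies $\int1_{\{Z=0\}}\,d\langle Z\rangle=0$ ([15], Chapter VI, §1).

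**(C)** (Knight's theorem.) If $N_1,\dots,N_d$ are orthogonal continuous local martingales starting at $0$, then on an extension of the probability space $N_j=w_j(\langle N_j\rangle)$ for independent Brownian motions $w_j$ ([15], Chapter V, §1).

**(D)** For locally bounded measurable coefficients, the solutions of a martingale problem are exactly the laws of the weak solutions of the corresponding stochastic equation ([12], §5.4).

Note that $g_j'<0$ everywhere, since at a zero of $g_j'$ we would have $g_j''>0$ and hence a strict local minimum. The *index* of project $j$ is given by formula (3.17) of [11]:

$$
M_j(x)=\frac{-2}{g_j'(x)}\int_x^\infty\frac{h_j(y)g_j(y)}{\sigma_j^2(y)}\exp\Big\{2\int_x^y\frac{\mu_j(u)}{\sigma_j^2(u)}\,du\Big\}\,dy. \tag{2.3}
$$

Lemma 3.1 shows that $M_j$ is an increasing bijection of $\mathbb R$ onto $(k,K)$. Let $b_j$ be its inverse, and put

$$
\psi_j(x,m)=\min\Big\{1,\frac{g_j(x)}{g_j(b_j(m))}\Big\},\qquad k<m<K,
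$$

with $\psi_j=0$ for $m\le k$ and $\psi_j=1$ for $m\ge K$. Thus $0\le\psi_j\le1$, and $\psi_j(x,m)=1$ exactly when $m\ge M_j(x)$. Finally, let

$$
M^*(\mathbf x)=\max_jM_j(x_j),\qquad F(\mathbf x,r)=K-\int_r^K\prod_{j=1}^d\psi_j(x_j,m)\,dm. \tag{2.4}
$$

A policy *plays the leader* if, almost surely, $M_{i(t)}(x_{i(t)}(t))=M^*(\mathbf x(t))$ for almost every $t$.

**THEOREM 2.1.** *Assume* (2.1), *and let* $d\ge1$ *and* $\mathbf x\in\mathbb R^d$.

(i) *There is a policy for which $i(t)$ is always the smallest maximizer of $j\mapsto M_j(x_j(t))$. The state process has the same law under all policies that play the leader.*

(ii) *The maximum of $J(\mathbf x;\mathscr A)$ is $F(\mathbf x,k)$. A policy attains it if and only if it plays the leader.*

(iii) *For every $r\in\mathbb R$, the maximum of $J(\mathbf x,r;\mathscr A,\tau)$ is $F(\mathbf x,r)$. It is attained by playing the leader and retiring at $\tau_r=\inf\{t\ge0:M^*(\mathbf x(t))\le r\}$.*

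Section 3 derives the equation for the index. Section 4 proves (ii) and (iii), given the existence statement in (i), and Section 5 identifies (2.3) with the Gittins index as usually defined. Part (i) is proved in Section 6, independently of Sections 4 and 5.

**3. An equation for the index.** We consider one project and drop the subscript.

**LEMMA 3.1.** *The function $M$ is a $C^2$ bijection of $\mathbb R$ onto $(k,K)$, with $M'>0$ and*

$$
-\frac{\sigma^2g'}{2g}\,M'=\alpha M-h>0. \tag{3.1}
$$

PROOF. Put $v=-g/g'>0$ and $R(x)=\int_0^x2\alpha v(y)\sigma^{-2}(y)\,dy$. The equation for $g$ gives

$$
R'=-\frac{g''}{g'}-\frac{2\mu}{\sigma^2},\qquad v'=-1+\frac{2v}{\sigma^2}(\alpha v+\mu). \tag{3.2}
$$

We first check that $R$ maps $\mathbb R$ onto $\mathbb R$. Let $\phi(x)=\varepsilon\sigma^2(x)/\sqrt{1+x^2}$ with $0<\varepsilon\le1$. By (2.1) and (3.2) there is a constant $C$, independent of $\varepsilon$, such that $|\phi'|\le C\varepsilon$ everywhere and $v'\le-1+C\varepsilon$ wherever $v\le\phi$. Choose $\varepsilon$ with $C\varepsilon<\frac12$. Then $v'<-\frac12<\phi'$ wherever $v\le\phi$. If $v\le\phi$ held at one point, it would therefore hold at all later points, and $v$ would become negative. Hence $v>\phi$, so $R'(x)>2\alpha\varepsilon/\sqrt{1+x^2}$ and $R(\pm\infty)=\pm\infty$.

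By the first relation in (3.2), formula (2.3) reads

$$
\alpha M(x)=\int_x^\infty h(y)e^{R(x)-R(y)}R'(y)\,dy=\int_0^\infty h\big(R^{-1}(R(x)+z)\big)e^{-z}\,dz. \tag{3.3}
$$

The second integral shows that $\alpha M>h$, $M(-\infty)=k$ and $M(+\infty)=K$. Differentiating the first gives $\alpha M'=R'(\alpha M-h)$. This is (3.1), and it shows that $M'$ is positive and $C^1$. □

REMARK. For constant coefficients, $R(x)=\beta x$ with $\beta=(\sqrt{\mu^2+2\alpha\sigma^2}-\mu)/\sigma^2$. Then (3.3) is formula (3.22) of [11].

**4. The Whittle formula and the loss of a policy.** For a measurable weight $\chi:(k,K)\to[0,1]$, put

$$
\Psi(\mathbf x,m)=\chi(m)\prod_{j=1}^d\psi_j(x_j,m),\qquad V(\mathbf x)=\int_k^K\Psi(\mathbf x,m)\,dm .
$$

The weight serves only to handle retirement; for part (ii) one may take $\chi\equiv1$. In this section $M_i$, $h_i$, $g_i$ and $\sigma_i$ are evaluated at $x_i$.

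**LEMMA 4.1.** *If $\chi$ is continuous, then $V\in C^2(\mathbb R^d)$ and $(\alpha-L_i)V=D_i$ for each $i$, where*

$$
D_i(\mathbf x)=\alpha\int_{M_i}^K\Psi(\mathbf x,m)\,dm+(\alpha M_i-h_i)\,\Psi(\mathbf x,M_i). \tag{4.1}
$$

PROOF. Let $G(\mathbf x,y)=\int_k^y\Psi(\mathbf x,m)\,dm$ for $k<y\le K$. As a function of $x_j$, the integrand is locally Lipschitz, uniformly in $m$. It is a multiple of $g_j$ where $M_j>m$, and is constant where $M_j<m$. Hence

$$
\partial_jG(\mathbf x,y)=\frac{g_j'}{g_j}\,G(\mathbf x,y\wedge M_j).
$$

Since also $\partial_yG=\Psi$ is continuous, $G$ is $C^1$ on $\mathbb R^d\times(k,K)$. Taking $y=K$ and differentiating once more, we find that $V\in C^2$, with

$$
\partial_iV=\frac{g_i'}{g_i}\,G(\mathbf x,M_i),\qquad
\partial_i^2V=\frac{g_i''}{g_i}\,G(\mathbf x,M_i)+\frac{g_i'}{g_i}\,M_i'\,\Psi(\mathbf x,M_i).
$$

Now $L_ig_i=\alpha g_i$ and (3.1) give $L_iV=\alpha G(\mathbf x,M_i)-(\alpha M_i-h_i)\Psi(\mathbf x,M_i)$. Subtract this from $\alpha V=\alpha G(\mathbf x,K)$. □

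PROOF OF THEOREM 2.1(ii) AND (iii). If $r>K$, then $h_j<\alpha r$ for all $j$, so retiring at $\tau_r=0$ is optimal and yields $r=F(\mathbf x,r)$. Assume from now on that $r\le K$.

Take any policy and any stopping time $\tau\le\infty$. The functions $V$ and $D_i$ are bounded. For continuous $\chi$, Itô's rule and optional stopping therefore give

$$
V(\mathbf x)=E\Big[\int_0^\tau e^{-\alpha t}D_{i(t)}(\mathbf x(t))\,dt+e^{-\alpha\tau}V(\mathbf x(\tau))\Big], \tag{4.2}
$$

where the last term is $0$ if $\tau=\infty$. Apply this with the weights $\min\{1,n(m-r)^+\}$ and let $n\to\infty$. By bounded convergence, (4.2) also holds for $\chi(m)=1_{\{m>r\}}$. We fix this weight, for which $K-V=F(\cdot,r)$.

If $\Psi$ were replaced by $1$, the right side of (4.1) would equal $\alpha K-h_i$. Thus $\alpha K-D_i=h_i+\Delta_i$, where

$$
\Delta_i(\mathbf x)=\alpha\int_{M_i}^K\big(1-\Psi(\mathbf x,m)\big)\,dm+(\alpha M_i-h_i)\big(1-\Psi(\mathbf x,M_i)\big). \tag{4.3}
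$$

Subtracting (4.2) from $K=E[\int_0^\tau\alpha Ke^{-\alpha t}dt+Ke^{-\alpha\tau}]$, we obtain the loss of the policy:

$$
F(\mathbf x,r)-J(\mathbf x,r;\mathscr A,\tau)
=E\Big[\int_0^\tau e^{-\alpha t}\Delta_{i(t)}(\mathbf x(t))\,dt+e^{-\alpha\tau}\big(F(\mathbf x(\tau),r)-r\big)\Big]. \tag{4.4}
$$

We have $\Psi(\mathbf x,m)\le1$, with equality exactly when $m>r$ and $m\ge M^*(\mathbf x)$. Since $\alpha M_i>h_i$, it follows that

$$
\Delta_i(\mathbf x)\ge0,\quad\text{with equality exactly when } M_i=M^*(\mathbf x)>r .
$$

Likewise

$$
F(\mathbf x,r)-r=\int_r^K\Big(1-\prod_j\psi_j(x_j,m)\Big)dm\ge0,\quad\text{with equality exactly when } M^*(\mathbf x)\le r. \tag{4.5}
$$

So the loss is nonnegative, and it is zero if one plays the leader and retires at $\tau_r$. For $r=k$ and $\tau=\infty$, it is zero if and only if the policy plays the leader. Such a policy exists by part (i). □

REMARK. With $\chi\equiv1$, Lemma 4.1 shows that $\Phi=F(\cdot,k)$ is $C^2$ and $(\alpha-L_i)\Phi=h_i+\Delta_i$. Since $\min_i\Delta_i=0$, the value is a classical solution of the Bellman equation $\alpha\Phi=\max_i(L_i\Phi+h_i)$.

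**5. Optimal stopping and the characterizations of the index.** For $d=1$ every policy plays the leader, and the allocation problem is the stopping problem

$$
\varphi(x,m)=\sup_\tau E_x\Big[\int_0^\tau e^{-\alpha t}h(X(t))\,dt+me^{-\alpha\tau}\Big].
$$

The next theorem recovers Theorems 3.1 and 4.1 of [11]. The two descriptions of the index in (5.1) go back to [9] and [8], respectively.

**THEOREM 5.1.** *Assume* (2.1). *For all real $x$ and $m$, the time $\tau_m=\inf\{t\ge0:M(X(t))\le m\}$ is optimal, and $\varphi(x,m)=K-\int_m^K\psi(x,u)\,du$. Moreover,*

$$
M(x)=\min\{m:\varphi(x,m)=m\}=\sup_{\tau>0}\frac{E_x\int_0^\tau e^{-\alpha t}h(X(t))\,dt}{1-E_xe^{-\alpha\tau}}, \tag{5.1}
$$

*where the supremum is over almost surely positive stopping times.*

PROOF. The first assertions are Theorem 2.1(iii) with $d=1$, and the first equality in (5.1) follows from (4.5). Let $\rho(\tau)$ be the ratio in (5.1). Stopping at $\tau>0$ yields the reward

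$$
m+(1-E_xe^{-\alpha\tau})(\rho(\tau)-m).
$$

For $m=M(x)$ this is at most $\varphi(x,m)=m$, so $\rho(\tau)\le M(x)$. For $m<M(x)$ the time $\tau_m$ is positive and yields $\varphi(x,m)>m$, so $\rho(\tau_m)>m$. Let $m\uparrow M(x)$. □

REMARK. For $k<m<K$ we get $\partial_m\varphi=\psi=E_xe^{-\alpha\tau_m}$, so (2.4) is indeed Whittle's formula. Let $p=\varphi(\cdot,k)$ be the reward for never stopping, and let $b=b(m)$. For $x\ge b$ we have $\varphi(x,m)-p(x)=cg(x)$ with $c=\int_k^mdu/g(b(u))$. The formula for $\partial_iV$ in Lemma 4.1 gives $p'(b)=-cg'(b)$. This is the explicit solution (3.20) of [11].

**6. Construction of the optimal process.** Let $Q_j$ be the set of $\mathbf x\in\mathbb R^d$ for which $j$ is the smallest maximizer of $M_j(x_j)$, and let $L=\sum_j1_{Q_j}L_j$. The martingale problem for $L$ asks for a law on $C([0,\infty);\mathbb R^d)$ under which $\mathbf x(0)=\mathbf x$ and $f(\mathbf x(t))-\int_0^tLf(\mathbf x(u))\,du$ is a martingale for every $f\in C_0^\infty(\mathbb R^d)$. By (D), its solutions are the laws of the state processes of policies that take $i(t)=j$ when $\mathbf x(t)\in Q_j$. Theorem 2.1(i) therefore follows from the next result.

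**THEOREM 6.1.** *Assume* (2.1). *For every $d$ and $\mathbf x$, the martingale problem for $L$ has exactly one solution. It is the law of the state process under every policy that plays the leader.*

Let $w_1,\dots,w_d$ be independent Brownian motions, and let $X_j$ be the corresponding solutions in (A) with $X_j(0)=x_j$. Put $Y_j=M_j(X_j)$ and $\underline Y_j(s)=\min_{u\le s}Y_j(u)$.

A *clock* is a function $T=(T_1,\dots,T_d)$ on $[0,\infty)$ whose components are nonnegative and nondecreasing, with $\sum_jT_j(t)=t$. Each component is then $1$-Lipschitz. Given the paths of the $X_j$, we say that $j$ *trails* at time $t$ if $Y_j(T_j(t))<\max_lY_l(T_l(t))$. The clock *plays the leader* if, for each $j$, the measure $dT_j$ gives no mass to the open set of times at which $j$ trails.

**LEMMA 6.1.** *Almost surely, at most one clock plays the leader.*

PROOF. Let $T$ play the leader, and let $0<s\le T_i(t)$. The first time $u$ at which $T_i(u)=s$ lies in the support of $dT_i$, so $i$ does not trail at $u$. Hence $Y_i(s)\ge Y_j(T_j(u))\ge\underline Y_j(T_j(t))$ for every $j$. By continuity of $Y_i$ at $0$,

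$$
\underline Y_i(T_i(t))\ge\underline Y_j(T_j(t))\qquad\text{whenever }T_i(t)>0. \tag{6.1}
$$

Suppose that $S$ also plays the leader and $S(t)\ne T(t)$. The components have the same sum, so $S_i(t)<T_i(t)$ and $T_j(t)<S_j(t)$ for some $i\ne j$. Applying (6.1) to both clocks gives

$$
\underline Y_i(T_i(t))\ge\underline Y_j(T_j(t))\ge\underline Y_j(S_j(t))\ge\underline Y_i(S_i(t))\ge\underline Y_i(T_i(t)).
$$

All these terms are equal. So there is a rational $q$ such that $\underline Y_i$ equals $\underline Y_j(q)$ throughout an interval of positive length.

For a fixed level $c$, the probability that $\underline Y_i=c$ on such an interval is zero, because by (A) the process $Y_i$ goes below $c$ immediately after first hitting it. By independence, the same is true for $c=\underline Y_j(q)$. There are only countably many triples $(i,j,q)$. □

PROOF OF EXISTENCE. Let $T^n$ be the clock which, at each multiple of $1/n$, selects the leader with the smallest label and runs it for time $1/n$. Put $x_j^n(t)=X_j(T_j^n(t))$. For $f\in C_0^\infty(\mathbb R^d)$, the process

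$$
f(\mathbf x^n(t))-\sum_j\int_0^tL_jf(\mathbf x^n(u))\,dT_j^n(u) \tag{6.2}
$$

is a martingale in the filtration of $(\mathbf x^n,T^n)$. Indeed, $T^n(l/n)$ takes finitely many values $(s_1,\dots,s_d)$. The event that it takes a given value, and the history up to $l/n$ on that event, depend only on the paths $X_j|_{[0,s_j]}$. By independence and the Markov property, the selected project $j$ runs as an $L_j$-diffusion during the next step.

Fix a sample point. By the Arzelà–Ascoli theorem, every subsequence of $(T^n)$ has a further subsequence converging locally uniformly to a clock $T$. Suppose $j$ trails at $t_0$ under $T$. For large $n$ along this subsequence, $j$ trails under $T^n$ throughout a fixed neighborhood of $t_0$. So $T_j^n$, and hence $T_j$, is constant on a smaller fixed neighborhood. Thus every limit point plays the leader. By Lemma 6.1, the whole sequence $T^n$ converges almost surely to a clock $T$ that plays the leader.

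Put $x_j(t)=X_j(T_j(t))$. Then $(\mathbf x^n,T^n)\to(\mathbf x,T)$ locally uniformly, so the expressions (6.2) converge almost surely. They are uniformly bounded on bounded time intervals. Testing their increments against bounded continuous functions of the past, we see that (6.2) remains a martingale with $(\mathbf x,T)$ in place of $(\mathbf x^n,T^n)$. In particular, $\mathbf x(t)$ is a continuous semimartingale with $d\langle x_i,x_j\rangle=\delta_{ij}\sigma_j^2(x_j)\,dT_j$.

It remains to deal with ties. For $i\ne j$, the semimartingale $Z=M_i(x_i)-M_j(x_j)$ satisfies

$$
d\langle Z\rangle\ge(\sigma_iM_i')^2(x_i)\,dT_i,
$$

and $\sigma_iM_i'>0$. By (B), $dT_i$ gives no mass to $\{Z=0\}$. Hence $dT_i$ is carried by the times at which $i$ is the sole leader. Since $\sum_idT_i=dt$, this forces $dT_i=1_{Q_i}(\mathbf x(t))\,dt$. The law of the process $\mathbf x$ therefore solves the martingale problem for $L$. □

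PROOF OF UNIQUENESS. Take any policy that plays the leader, and put

$$
T_j(t)=\int_0^t1_{\{i(u)=j\}}\,du,\qquad N_j(t)=\int_0^t1_{\{i(u)=j\}}\,dB_j(u).
$$

The $N_j$ are orthogonal martingales with $\langle N_j\rangle=T_j$. By (C), $N_j=w_j(T_j)$ for independent Brownian motions $w_j$. In the time scale $s=T_j(t)$, equation (2.2) becomes the equation in (A) driven by $w_j$, up to time $T_j(\infty)$. Pathwise uniqueness gives $x_j(t)=X_j(T_j(t))$.

The clock $T$ plays the leader, so by Lemma 6.1 it is almost surely the limit of the clocks $T^n$ constructed above. The state process is thus a fixed measurable function of $(w_1,\dots,w_d)$, and its law does not depend on the policy. By (D), this applies to every solution of the martingale problem. □
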